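\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\begin{document}

\title{A short proof of the convergence rates of a discrete feedback
for mean-field linear quadratic control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Y.~Wang's convergence theorem for a Riccati based time
discretization of mean-field linear quadratic control problems. The setting is that of
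the theorem: a finite horizon, constant coefficients, a scalar Brownian motion, a uniform
mesh, and the standard positivity conditions on the weights. First, one completion of
squares shows that the two difference Riccati equations are bounded, consistent one-step
methods, so the feedback gains converge with order one. Then a single Gronwall argument
estimates both the error of the means and the mean-square error. The state and the control
converge with strong order $1/2$ and their means with order $1$. The latter rate was
previously stated only for diffusion coefficients that involve neither the state nor its
mean. An example shows that neither order can be raised in general.
\end{abstract}

\noindent\textbf{Keywords:} mean-field linear quadratic control, difference Riccati
equation, feedback control, Euler scheme, convergence rate

\medskip
\noindent\textbf{AMS 2020 subject classification:} 93E20, 49N10, 93B52, 65C30

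\section{Introduction}

This note deals with the error made when the optimal feedback of a linear quadratic (LQ)
control problem for a mean-field stochastic differential equation is computed on a time mesh.

Yong \cite{Yong} solved the continuous-time problem by means of two differential Riccati
equations, and Elliott, Li and Ni \cite{ELN} treated its discrete-time counterpart.
Discretization errors have been studied along two routes. One goes through the maximum
principle and reaches beyond the LQ case: for linear-convex mean-field problems with
uncontrolled diffusion, it gives order $1/4$ for the controls \cite{RSTZ}. The other
discretizes the Riccati equations and inserts the resulting feedback into an Euler scheme.
It is followed in \cite{WangSLQ} for stochastic differential equations, in \cite{PW} for
the stochastic heat equation, and in \cite{Wang} for the problem that we now describe.

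Fix $T>0$ and a scalar Brownian motion $W$ with augmented natural filtration $\mathbb F$.
A control is an element of $L^2_{\mathbb F}(0,T;\R^m)$, the space of adapted processes
with $\E\int_0^T\|u\|^2\rd t<\infty$. Its state solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
&\mathrm dx=(Ax+\bar A\,\E x+Bu+\bar B\,\E u)\rd t
 +(Cx+\bar C\,\E x+Du+\bar D\,\E u)\rd W,\\
&x(0)=x_0\in\R^n,
\end{aligned}
\right.
\end{equation}
and, with $|x|_M^2=\langle Mx,x\rangle$ for any symmetric matrix $M$, its cost is
\[
\mathcal J(u)=\E\Big[\int_0^T\big(|x|_Q^2+|\E x|_{\bar Q}^2+|u|_R^2+|\E u|_{\bar R}^2\big)\rd t
+|x(T)|_G^2+|\E x(T)|_{\bar G}^2\Big].
\]
All coefficients are constant real matrices of matching sizes, and the six weights are
symmetric.

\medskip
\noindent\textbf{Problem (MF-LQ).} Minimize $\mathcal J$ over $L^2_{\mathbb F}(0,T;\R^m)$.
\medskip

Under the positivity assumption (A) below there is a unique optimal pair $(x^*,u^*)$.
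Wang \cite{Wang} constructs an approximation $(x_\tau,u_\tau)$ with step size $\tau$.
The main theorem of that paper, \cite[Theorem 3.8]{Wang}, states that at the mesh points
\begin{equation}\label{old}
\begin{aligned}
\|\E x^*-\E x_\tau\|+\|\E u^*-\E u_\tau\|&\le\cC\sqrt\tau\,\|x_0\|,\\
\E\|x^*-x_\tau\|^2+\E\|u^*-u_\tau\|^2&\le\cC\tau\|x_0\|^2,
\end{aligned}
\end{equation}
and that $\sqrt\tau$ may be replaced by $\tau$ when $C=\bar C=0$. The proof there, which
is the only one we know of, treats the Riccati solutions as value functions of four
auxiliary LQ problems. It imports an error bound for the first Riccati equation from
\cite{WangSLQ}, spends seven lemmas on the second, and then proves the two lines of
\eqref{old} by different arguments.

Our proof uses no auxiliary control problem and imports no error bound. It rests on two
observations. First, both difference Riccati equations are instances of one formula, which
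is rational in the unknowns and in the step size, and which gives the differential
equations at step size zero. The same holds for the gains, so they converge with order one.
Second, if $\rho(\xi)$ denotes either $\|\E\xi\|$ or $\E\|\xi\|^2$, then the estimate to
be proved reads $\rho(\text{error})\le\cC\tau\rho(x_0)$ in both cases, and one computation
gives both. The result, Theorem~\ref{main}, contains Wang's theorem and shows that the
condition $C=\bar C=0$ is not needed. Apart from basic It\^o calculus and Gronwall's
inequality, we rely only on Yong's solution of the continuous-time problem, which is also
the starting point of \cite{Wang}.

The tools are classical: consistency and stability of one-step methods \cite{HNW}, the
Gronwall argument for the Euler--Maruyama scheme \cite{KP}, and the removal of a cross term
by a shift of the control \cite{AM}. For Riccati equations, the closest precedents that we
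know are the following. Bourdin and Tr\'elat \cite{BT} describe the continuous and the
sampled-data Riccati equations of deterministic control by one map depending on the step
size, and prove convergence in the manner of Lax's theorem. Basei, Guo, Hu and Zhang
\cite[Section 3.1]{BGHZ} use the stability of the Riccati difference operator to obtain
order one for the Riccati solution and the gains, with additive noise and no mean-field
terms. A scalar computation of the same kind appears in \cite{FG}. Lemma~\ref{gains}
below is this known argument. What we add is the reduction of Wang's coupled recursions to
a form where it applies, and the joint treatment of the two error measures.

Section~\ref{pre} recalls the optimal feedback and the scheme. Section~\ref{rate} contains
the whole proof, followed by an example on the sharpness of the rates.

\section{Preliminaries}\label{pre}

\subsection{Notation and the optimal feedback of Problem (MF-LQ)}

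We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Inequalities
between symmetric matrices are meant in the sense of quadratic forms. Put
$\wh A=A+\bar A$, and define $\wh B,\wh C,\wh D,\wh Q,\wh R,\wh G$ likewise. The standing
assumption is that of \cite{Wang}:

\medskip
\noindent\textbf{(A)}\quad $Q,\ \wh Q,\ G,\ \wh G\ge0$ and $R,\ \wh R>0$.
\medskip

For an integer $N\ge1$ let $\tau=T/N$, $t_k=k\tau$ and $\Delta_{k+1}W=W(t_{k+1})-W(t_k)$.
The letter $\cC$ stands for constants that depend only on $T$ and the coefficient matrices,
and never on $N$ or $x_0$. We use the discrete Gronwall inequality in the following form,
for nonnegative $a_k,c,\beta$:
\begin{equation}\label{gronwall}
a_k\le(1+c\tau)a_{k+1}+\tau\beta\quad(0\le k<N)
\qquad\Longrightarrow\qquad \max_k a_k\le \mathrm e^{cT}(a_N+T\beta).
\end{equation}

The differential Riccati equations of Problem (MF-LQ) are
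\begin{equation}\label{ric}
\left\{
\begin{aligned}
&P'+PA+A^\top P+C^\top PC+Q+(B^\top P+D^\top PC)^\top L=0,&& P(T)=G,\\
&\Pi'+\Pi\wh A+\wh A^\top\Pi+\wh C^\top P\wh C+\wh Q
 +(\wh B^\top\Pi+\wh D^\top P\wh C)^\top\wh L=0,&& \Pi(T)=\wh G,
\end{aligned}
\right.
\end{equation}
where the gains $L(\cdot)$ and $\wh L(\cdot)$ are
\[
L=-(R+D^\top PD)^{-1}(B^\top P+D^\top PC),\qquad
\wh L=-(\wh R+\wh D^\top P\wh D)^{-1}(\wh B^\top\Pi+\wh D^\top P\wh C).
\]

\begin{lemma}[{Yong \cite[Proposition 2.6 and Theorem 4.1]{Yong}}]\label{yong}
Assume {\rm(A)}. For every control, \eqref{state} has a unique continuous adapted solution
with $\E\sup_t\|x(t)\|^2<\infty$. The system \eqref{ric} has a unique solution on $[0,T]$,
and $P(t),\Pi(t)\ge0$. The unique optimal pair of Problem {\rm(MF-LQ)} satisfies
\begin{equation}\label{feedback}
u^*(t)=\Theta(t)x^*(t),\qquad\text{where}\quad
\Theta(t)\xi=L(t)(\xi-\E\xi)+\wh L(t)\,\E\xi .
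\end{equation}
\end{lemma}

We take \eqref{feedback} as the value of $u^*(t)$ for every $t\in[0,T]$.

\subsection{The temporal discretization}\label{scheme}

The scheme of \cite{Wang} has three stages, in each of which $0\le k<N$. The first runs
backward from $P_N=G$:
\begin{equation}\label{d1}
\left\{
\begin{aligned}
&P_k=(I+\tau A)^\top P_{k+1}(I+\tau A)+\tau Q+\tau C^\top P_{k+1}C
 -\tau(H^1_k)^\top(W^1_k)^{-1}H^1_k,\\
&W^1_k=R+\tau B^\top P_{k+1}B+D^\top P_{k+1}D,\\
&H^1_k=B^\top P_{k+1}(I+\tau A)+D^\top P_{k+1}C.
\end{aligned}
\right.
\end{equation}
The second runs backward from $\Pi_N=\wh G$:
\begin{equation}\label{d2}
\left\{
\begin{aligned}
&\Pi_k=(I+\tau\wt A_k)^\top\Pi_{k+1}(I+\tau\wt A_k)+\tau\wt Q_k-\tau H_k^\top W_k^{-1}H_k,\\
&W_k=\wt R_k+\tau\wh B^\top\Pi_{k+1}\wh B,\qquad H_k=\wh B^\top\Pi_{k+1}(I+\tau\wt A_k),\\
&\wt R_k=\wh R+\wh D^\top P_k\wh D,\qquad
 \wt A_k=\wh A-\wh B\wt R_k^{-1}\wh D^\top P_k\wh C,\\
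&\wt Q_k=\wh Q+\wh C^\top P_k\wh C-\wh C^\top P_k\wh D\wt R_k^{-1}\wh D^\top P_k\wh C.
\end{aligned}
\right.
\end{equation}
The third forms the gains $L_k=-(W^1_k)^{-1}H^1_k$ and $\wh L_k=-(W^2_k)^{-1}H^2_k$,
where\footnote{The transpose in the last term of $W_k^2$ is missing in
\cite[(3.14)]{Wang}; the dimensions require it.}
\[
W^2_k=\wh R+\tau\wh B^\top\Pi_{k+1}\wh B+\wh D^\top P_{k+1}\wh D,\qquad
H^2_k=\wh B^\top\Pi_{k+1}(I+\tau\wh A)+\wh D^\top P_{k+1}\wh C,
\]
and runs forward from $x_\tau(0)=x_0$. If $b(x,u)$ and $\sigma(x,u)$ denote the drift and
the diffusion in \eqref{state}, viewed as linear maps of the random vectors $x$ and $u$,
this stage reads
\begin{equation}\label{euler}
\left\{
\begin{aligned}
&u_\tau(t_k)=\Theta_kx_\tau(t_k),\qquad\text{where}\quad
 \Theta_k\xi=L_k(\xi-\E\xi)+\wh L_k\,\E\xi,\\
&x_\tau(t_{k+1})=x_\tau(t_k)+\tau\,b\big(x_\tau(t_k),u_\tau(t_k)\big)
 +\sigma\big(x_\tau(t_k),u_\tau(t_k)\big)\Delta_{k+1}W.
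\end{aligned}
\right.
\end{equation}
We extend $x_\tau$ and $u_\tau$ as constants on each $[t_k,t_{k+1})$. The scheme does not
specify a control at time $T$. To include that point we keep the last gains:
$\Theta_N=\Theta_{N-1}$ and $u_\tau(T)=\Theta_Nx_\tau(T)$.

\section{Convergence rates of the discretization}\label{rate}

We start by writing all the Riccati equations and gains in terms of one pair of formulas.
For $h\ge0$ and $n\times n$ matrices $X,Y\ge0$, set
\[
\Sigma=R+hB^\top XB+D^\top YD\ \ge R>0,\qquad S=B^\top X(I+hA)+D^\top YC,
\]
and
\[
F_h(X,Y)=Q+XA+A^\top X+hA^\top XA+C^\top YC-S^\top\Sigma^{-1}S,\qquad
K_h(X,Y)=-\Sigma^{-1}S.
\]
Define $\wh F_h$ and $\wh K_h$ by the same formulas with hats on $A,B,C,D,Q,R$. Directly
from the definitions,
\begin{equation}\label{dict}
\begin{aligned}
-P'&=F_0(P,P),&\qquad L&=K_0(P,P),&\qquad L_k&=K_\tau(P_{k+1},P_{k+1}),\\
-\Pi'&=\wh F_0(\Pi,P),& \wh L&=\wh K_0(\Pi,P),& \wh L_k&=\wh K_\tau(\Pi_{k+1},P_{k+1}).
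\end{aligned}
\end{equation}
The first lemma shows that the two recursions fit the same pattern.

\begin{lemma}\label{onestep}
Assume {\rm(A)}. For every $N$ the scheme is well defined, $P_k,\Pi_k\ge0$ and
$\|P_k\|+\|\Pi_k\|\le\cC$ for all $k$, and for $k<N$
\begin{equation}\label{steps}
P_k=P_{k+1}+\tau F_\tau(P_{k+1},P_{k+1}),\qquad
\Pi_k=\Pi_{k+1}+\tau\wh F_\tau(\Pi_{k+1},P_k).
\end{equation}
\end{lemma}

\begin{proof}
For $X,Y\ge0$ and $x\in\R^n$ we have
\begin{equation}\label{min}
\big\langle(X+\tau F_\tau(X,Y))x,x\big\rangle
=\min_{u\in\R^m}\Big\{|x+\tau(Ax+Bu)|_X^2+\tau\big(|x|_Q^2+|u|_R^2+|Cx+Du|_Y^2\big)\Big\}.
\end{equation}
Indeed, with $h=\tau$, the terms containing $u$ add up to
$\tau(|u|_\Sigma^2+2\langle Sx,u\rangle)$, whose minimum is
$-\tau\langle S^\top\Sigma^{-1}Sx,x\rangle$. In particular $X+\tau F_\tau(X,Y)\ge0$.
The same holds with hats.

Suppose that $P_{k+1},\Pi_{k+1}\ge0$, as is the case for $k+1=N$. Then $W_k^1,W_k^2>0$.
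The first identity in \eqref{steps} is \eqref{d1} multiplied out, so $P_k\ge0$, and hence
$W_k\ge\wt R_k>0$. In the hatted version of \eqref{min} take $(X,Y)=(\Pi_{k+1},P_k)$ and
substitute $u=v-\wt R_k^{-1}\wh D^\top P_k\wh Cx$. Since
\[
\wh Ax+\wh Bu=\wt A_kx+\wh Bv,\qquad
|x|_{\wh Q}^2+|u|_{\wh R}^2+|\wh Cx+\wh Du|_{P_k}^2=|x|_{\wt Q_k}^2+|v|_{\wt R_k}^2,
\]
the expression in braces becomes
\[
|(I+\tau\wt A_k)x|_{\Pi_{k+1}}^2+\tau|x|_{\wt Q_k}^2
+\tau\big(|v|_{W_k}^2+2\langle H_kx,v\rangle\big).
\]
By \eqref{d2}, its minimum over $v$ is $\langle\Pi_kx,x\rangle$. A symmetric matrix is
determined by its quadratic form, so the second identity in \eqref{steps} holds and
$\Pi_k\ge0$. This closes the induction.

Finally, the matrix $X+\tau F_\tau(X,Y)\ge0$ can only increase when the term
$-\tau S^\top\Sigma^{-1}S$ is dropped. Therefore
\[
\|X+\tau F_\tau(X,Y)\|\le\|X\|+\cC\tau(1+\|X\|+\|Y\|),
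\]
and likewise with hats. Now \eqref{gronwall} bounds first $\|P_k\|$ and then $\|\Pi_k\|$.
\end{proof}

Comparing \eqref{dict} with \eqref{steps} gives the convergence of the gains.

\begin{lemma}\label{gains}
Assume {\rm(A)}. Then $\|P(t_k)-P_k\|+\|\Pi(t_k)-\Pi_k\|\le\cC\tau$ for all $k$. The gains
$L(t),\wh L(t),L_k,\wh L_k$ have norm at most $\cC$, and
\begin{equation}\label{gainerr}
\|L(t)-L_k\|+\|\wh L(t)-\wh L_k\|\le\cC\tau\qquad(t_k\le t\le t_{k+1},\ 0\le k<N).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{onestep} and the continuity of $P$ and $\Pi$, the matrices
$P(t),\Pi(t),P_k,\Pi_k$ lie in a set $\mathcal B=\{X\ge0:\|X\|\le r\}$ with $r$ independent
of $N$. The maps $F,\wh F,K,\wh K$ are rational in $(h,X,Y)$, and their denominators do not
vanish on the compact convex set $[0,T]\times\mathcal B\times\mathcal B$. Hence they are
bounded and Lipschitz there. By \eqref{dict}, the gains are bounded and $P,\Pi$ are
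Lipschitz in $t$.

Let $p_k=\|P(t_k)-P_k\|$ and $q_k=\|\Pi(t_k)-\Pi_k\|$. From \eqref{dict} and \eqref{steps},
\[
\Pi(t_k)-\Pi_k=\Pi(t_{k+1})-\Pi_{k+1}
+\int_{t_k}^{t_{k+1}}\big(\wh F_0(\Pi(s),P(s))-\wh F_\tau(\Pi_{k+1},P_k)\big)\rd s,
\]
and similarly for $P$. The Lipschitz bounds give
\[
p_k\le p_{k+1}+\cC\tau(\tau+p_{k+1}),\qquad q_k\le q_{k+1}+\cC\tau(\tau+q_{k+1}+p_k).
\]
As $p_N=q_N=0$, \eqref{gronwall} yields $p_k\le\cC\tau$ and then $q_k\le\cC\tau$. Thus
$\|P(t)-P_{k+1}\|+\|\Pi(t)-\Pi_{k+1}\|\le\cC\tau$ on $[t_k,t_{k+1}]$, and \eqref{gainerr}
follows from \eqref{dict} because $K$ and $\wh K$ are Lipschitz.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume {\rm(A)}. Let $(x^*,u^*)$ be the optimal pair of Problem {\rm(MF-LQ)}, and let
$(x_\tau,u_\tau)$ be given by the scheme of Section~{\rm\ref{scheme}}. There is a constant
$\cC$ such that, for all $N\ge1$, $x_0\in\R^n$ and $t\in[0,T]$,
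\begin{align}
\|\E x^*(t)-\E x_\tau(t)\|+\|\E u^*(t)-\E u_\tau(t)\|&\le\cC\tau\|x_0\|,\label{weak}\\
\E\|x^*(t)-x_\tau(t)\|^2+\E\|u^*(t)-u_\tau(t)\|^2&\le\cC\tau\|x_0\|^2.\label{strong}
\end{align}
\end{theorem}

\begin{proof}
For a square integrable random vector $\xi$, let $\rho(\xi)$ be either $\|\E\xi\|$ or
$\E\|\xi\|^2$, and put $p=1$ or $p=2$ accordingly. For adapted square integrable processes
$x,u$ and $0\le s\le t\le T$, write
\[
\cI_s^t(x,u)=\int_s^tb(x(r),u(r))\rd r+\int_s^t\sigma(x(r),u(r))\rd W(r).
\]
Both choices of $\rho$ satisfy $\rho(\xi+\eta)\le2\rho(\xi)+2\rho(\eta)$ and, for any
$M,M'\in\R^{m\times n}$,
\begin{align}
\rho\big(\cI_s^t(x,u)\big)&\le\cC\int_s^t\big(\rho(x(r))+\rho(u(r))\big)\rd r,\label{r1}\\
\rho\big(M(\xi-\E\xi)+M'\,\E\xi\big)&\le\max\{\|M\|,\|M'\|\}^p\,\rho(\xi).\label{r2}
\end{align}
For $p=1$ this holds because the It\^o integral and $\xi-\E\xi$ have mean zero and
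$\E b(x,u)=\wh A\,\E x+\wh B\,\E u$. For $p=2$, \eqref{r1} follows from the Cauchy--Schwarz
inequality and It\^o's isometry, and \eqref{r2} from the orthogonality in $L^2$ of centered
random vectors and constants.

By \eqref{feedback} and \eqref{r2}, $\rho(u^*(t))\le\cC\rho(x^*(t))$. Since
$x^*(t)=x_0+\cI_0^t(x^*,u^*)$, \eqref{r1} and Gronwall's inequality give
\begin{equation}\label{apriori}
\rho(x^*(t))+\rho(u^*(t))\le\cC\rho(x_0).
\end{equation}

Set $e=x^*-x_\tau$ and $w=u^*-u_\tau$. These processes are adapted and bounded in $L^2$ for
each fixed $N$, by Lemma~\ref{yong} and induction in \eqref{euler}. Given $t\in[0,T]$, let
$t_k$ be the last mesh point with $t_k\le t$. Summing \eqref{euler} gives
$x_\tau(t)=x_0+\cI_0^{t_k}(x_\tau,u_\tau)$, so by linearity
\[
w(t)=\Theta_ke(t)+(\Theta(t)-\Theta_k)x^*(t),\qquad
e(t)=\cI_0^{t_k}(e,w)+\cI_{t_k}^t(x^*,u^*).
\]
Apply \eqref{r2} and Lemma~\ref{gains} to the first identity, and \eqref{r1} to the second.
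Using \eqref{apriori} and $\tau^p\le\cC\tau$, we obtain
\begin{align*}
\rho(w(t))&\le\cC\rho(e(t))+\cC\tau\rho(x_0),\\
\rho(e(t))&\le\cC\int_0^t\big(\rho(e(r))+\rho(w(r))\big)\rd r+\cC\tau\rho(x_0).
\end{align*}
Insert the first inequality into the second. Gronwall's inequality then gives
$\rho(e(t))\le\cC\tau\rho(x_0)$, and hence also $\rho(w(t))\le\cC\tau\rho(x_0)$. This is
\eqref{weak} for $p=1$ and \eqref{strong} for $p=2$.
\end{proof}

\begin{remark}
(1) Taking $t=t_k$ and using $\tau\le\sqrt T\sqrt\tau$, we recover both lines of
\eqref{old}. The refinement for $C=\bar C=0$ is a special case of \eqref{weak}. Thus every
assertion of \cite[Theorem 3.8]{Wang} is proved.

(2) A bound of order one for $\Pi(t_k)-\Pi_k$ is already stated in
\cite[Lemma 3.7]{Wang}. The argument there uses that $\wt A_k,\wt Q_k,\wt R_k$ are within
$\cC\tau$ of their continuous counterparts, whereas the bound on $P(t_k)-P_k$ quoted in
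\cite[Lemma 2.5]{Wang} is only $\cC\sqrt\tau$. Lemma~\ref{gains} provides the bound
$\cC\tau$ that this step needs.
\end{remark}

We close by checking that the powers of $\tau$ in Theorem~\ref{main} cannot be raised in
general.

\begin{example}
Let $n=m=1$, $T=x_0=1$ and $A=C=R=1$, with all other coefficients zero. Then (A) holds,
$u^*=u_\tau=0$, and
\[
x^*(1)=\mathrm e^{1/2+W(1)},\qquad x_\tau(1)=\prod_{k=1}^N(1+\tau+\Delta_kW).
\]
The increments are independent, and
$\E\big[\mathrm e^{\tau/2+\Delta_kW}(1+\tau+\Delta_kW)\big]=\mathrm e^\tau(1+2\tau)$.
Hence, as $\tau=1/N\to0$,
\begin{align*}
\E x^*(1)-\E x_\tau(1)&=\mathrm e-(1+\tau)^N=\frac{\mathrm e}{2}\,\tau+O(\tau^2),\\
\E|x^*(1)-x_\tau(1)|^2&=\mathrm e^3-2\mathrm e(1+2\tau)^N+(1+3\tau+\tau^2)^N
=\frac{\mathrm e^3}{2}\,\tau+O(\tau^2).
\end{align*}
The first line is unchanged if $C=1$ is replaced by $C=0$, so \eqref{weak} is also sharp
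in the class $C=\bar C=0$.
\end{example}

\end{document}
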